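\documentclass{article}
\usepackage{geometry}
\usepackage{times}
\usepackage{amsmath, amsfonts, amssymb, amsthm}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem*{Theorem*}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem*{Remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\vol}{\mathrm{vol}}

\title{Why Do Moments Determine a Two-layer Generator?\\ -- A short proof without the generic condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Generative Adversarial Network (GAN) whose discriminator is a low degree polynomial can only make its generator match moments. The main theorem of Li and Dou says that this is enough to learn a two-layer generator with a polynomial activation from polynomially many samples, provided that the width satisfies a ``generic condition''. We give a short proof that needs no tensor decomposition and no explicit expansion of the moments. The proof does not use the generic condition either. This matters, because we show that the condition fails at every width larger than one. We cover all the cases that the condition allows. For orthonormal learners and a target with random frames, the model that Li and Dou analyze, we obtain the theorem at every constant width and every odd degree $p\geq3$.
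\end{abstract}

\tableofcontents

\section{Introduction}

A GAN~\cite{gan} trains a generator $G$, fed with a Gaussian vector $\omega$, until a discriminator cannot tell $G(\omega)$ from the data. If the discriminators are polynomials of bounded degree, the generator wins as soon as its low order moments agree with those of the data. Li and Dou~\cite{LD} studied what such a generator has learned when the data come from a two-layer network of constant width $r$. Their main theorem concludes that the two distributions are close in Wasserstein distance.

Their argument is long. It expands the moments in symmetric polynomials, inverts a matrix of Gaussian expectations to obtain a tensor, and follows the sampling error through whitening and tensor decomposition. The invertibility of that matrix is an assumption, called the generic condition, and we will see that it is false for every $r\geq2$. So we ask:
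\begin{center}
\emph{Is there a simple reason why moments determine a two-layer generator, at every width?}
\end{center}

The reason we give is a \textbf{list argument}. The unknown in a pair of output coordinates is the matrix $P$ of inner products between their hidden directions. Integration by parts shows that the moments confine $P$ to a countable list, and that \emph{this list does not depend on the weights of the first coordinate}. Those weights are random, so almost surely they expose every wrong entry of the list. Stability under noise then follows because the moments of a pair form a polynomial map in a constant number of variables.

\begin{Theorem*}[Main, Sketched]
Let the data come from a smoothed two-layer generator $G^*:\R^d\to\R^D$ of constant width whose activation is a polynomial of odd degree. A learner that matches the first $O(1)$ moments of $\poly(d)\,D^2/\varepsilon^4$ samples is within Wasserstein distance $\varepsilon$ of the data distribution. A generator this close can be found in polynomial time.
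\end{Theorem*}

\section{Related works}

\paragraph{Learning polynomial generators}
We know of no proof of the theorem other than the argument in~\cite{LD}. We keep its outline: study one coordinate, then two, then assemble the Gram matrix of the hidden directions. Chen, Li, Li and Zhang~\cite{CLLZ} describe the generic condition as a conjecture. They use sum-of-squares to learn smoothed homogeneous polynomial generators when $D$ is polynomially larger than $d$. Here $D$ and $d$ are unrelated, and the activation need not be homogeneous.

\paragraph{Method of Moments}
Belkin and Sinha~\cite{BS} used Hilbert's basis theorem and the Tarski--Seidenberg theorem to pass from identifiability to polynomial sample complexity. Our stability argument follows theirs. We also bound a condition number by the volume of a neighborhood of a hypersurface, as is usual in smoothed analysis~\cite{BCL}. These methods do not supply the identifiability itself.

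\paragraph{Polynomials of Gaussian variables}
Azmoodeh, Gasbarra and Gaunt~\cite[Corollary 3.1]{AGG} showed by repeated integration by parts that the top coefficient of a polynomial Stein operator for $h(z)$, evaluated at $h(z)$, is divisible by $h'(z)$. The first step in our proof of Theorem~\ref{thm:ideal} is this argument for formal power series. Quotients by ideals of derivatives also appear in the work of Assaad~\cite{Assaad}, who recovers a polynomial from moments at Gaussian vectors with prescribed correlations. In our problem the correlations are the unknowns.

\section{Preliminary}\label{sec:prelim}

We write $|\cdot|$ for the Euclidean norm of a vector, a matrix or a list of coefficients, and $\|\cdot\|$ for the operator norm. We write $W_1(G,G^*)$ for the Wasserstein-1 distance between the laws of $G(\omega)$ and $G^*(\omega)$, where $\omega\sim\cN(0,I_d)$. ``Almost every'' refers to Lebesgue measure. Constants in $O(\cdot)$ depend only on the width $r$ and the activation $h$.

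A set is \emph{semialgebraic} if it is a finite Boolean combination of polynomial inequalities, and a function is semialgebraic if its graph is. By the Tarski--Seidenberg theorem~\cite{BCR}, definitions with real quantifiers, such as suprema, preserve this property. We also use Hilbert's basis theorem, Sard's theorem and the constant rank theorem.

\paragraph{Our Model}
As in~\cite{LD}, a generator of width $r$ has coordinates
\[
G_k(\omega)=\sum_{a=1}^r\alpha_{ka}\,h(v_{ka}\cdot\omega)\qquad(k=1,\dots,D),
\]
where $h$ is a polynomial of degree $p$. We call the $\alpha_{ka}$ its \emph{weights} and $V_k=(v_{k1},\dots,v_{kr})$ its \emph{frames}. The target $G^*$ has orthonormal frames. Given independent samples $Z_1,\dots,Z_N$ of $G^*(\omega)$ and independent seeds $\omega_1,\dots,\omega_N\sim\cN(0,I_d)$, the moment mismatch of a learner $G$ is
\[
\Delta_q(G)=\max_{k,l}\ \max_{m+n\leq q}\ \Big|\frac1N\sum_{t=1}^N\big(G_k(\omega_t)^mG_l(\omega_t)^n-Z_{tk}^mZ_{tl}^n\big)\Big|.
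\]
We take $p$ odd and consider two settings.
\begin{itemize}
\item[(I)] $r=1$. The target's directions are any fixed unit vectors, and the learner's are any vectors.
\item[(II)] $r$ is arbitrary, $p\geq3$ and $d\geq2r$. The target's frames are uniformly random, independent of each other and of the weights. The learner's frames are orthonormal.
\end{itemize}

\paragraph{Normal form}
Negating $h$ and the weights if necessary, assume that $h$ has a positive leading coefficient. We write $G_k(\omega)=\sum_af_{ka}(u_{ka}\cdot\omega)$ with $U_k=(u_{k1},\dots,u_{kr})$ orthonormal, and remove the obvious symmetries.

In (I), choose the sign of $u_{k1}$ so that the coefficient of $z^p$ in $f_{k1}$ is nonnegative. Let $\cW$ be the set of all polynomials of degree at most $p$ with this property. A unit direction with weight $\alpha$ gives $f_\alpha(z)=\alpha h(\mathrm{sgn}(\alpha)z)$.

In (II), take $f_{ka}=\alpha_{ka}h$ and sort the weights by decreasing absolute value. If $h$ is an odd function, also flip directions to make the weights nonnegative. Let $\cW\subset\R^r$ be the set of such weight vectors.

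\paragraph{Moments of a pair}
In both settings, a pair of coordinates $k<l$ is described by a point $\theta_{kl}$ of the closed semialgebraic set
\[
\Theta=\cW\times\cW\times\{P\in\R^{r\times r}:\|P\|\leq1\},
\]
with $P=U_k^TU_l$. Indeed $(G_k,G_l)$ has the law of $X=\sum_af_{ka}(x_a)$ and $Y=\sum_bf_{lb}(y_b)$, where $x,y\sim\cN(0,I_r)$ are jointly Gaussian and $\E[xy^T]=P$. By Wick's formula, $M_{mn}(\theta)=\E[X^mY^n]$ is a polynomial in $\theta$. Neither $\Theta$ nor $M_{mn}$ depends on $d$ or $D$.

\begin{Definition}
A point $\theta\in\Theta$ is \emph{identifiable} if no other point of $\Theta$ gives the same values to all the $M_{mn}$. It is \emph{regular} if, in addition, no nonzero vector is orthogonal to all the gradients $\nabla M_{mn}(\theta)$.
\end{Definition}

Apply Hilbert's basis theorem to the ideal generated by the differences $M_{mn}(\theta)-M_{mn}(\tilde\theta)$, and to the ideal generated by the maximal minors of the matrix of gradients. It gives a constant $q\geq2$ such that both properties can be tested on the finite vector $M=(M_{mn})_{m+n\leq q}$. We fix this $q$.

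\section{Statement of the main result}

\begin{Theorem}[Main]\label{thm:main}
For every $r$ and every polynomial $h$ of odd degree there are constants $q$ and $C$ such that the following holds in settings (I) and (II). Let $A\geq1$ and $\sigma,\delta,\varepsilon\in(0,1]$. Let the target's weights be independent Gaussians with variance $\sigma^2$ and means in $[-A,A]$, and let
\[
K=\frac{2Ad}{\sigma\delta},\qquad N\geq N_0=\frac{K^CD^2}{\varepsilon^4}.
\]
With probability at least $1-D^2\delta$, every learner $G$ with $|\alpha_{ka}|,|v_{ka}|\leq A$ and $\Delta_q(G)^2\leq1/N_0$ satisfies
\[
W_1(G,G^*)\leq\varepsilon .
\]
With the same probability, an algorithm using $\poly(N)$ arithmetic operations finds a generator within distance $\varepsilon$ of $G^*$.
\end{Theorem}

The main theorem of~\cite[Section 4]{LD} asserts this bound on $W_1$, with $A=\poly(d)$ and an unspecified polynomial $N_0$, whenever $r$ satisfies the $p$-generic condition.\footnote{It measures the mismatch in Frobenius norm, which dominates ours. Its display shows only the moment tensor of order $r$. As in the introduction and proofs of~\cite{LD}, this must be read as all moments up to a constant order: for $r=1$ and $h=z^3$ the first moment is always zero.} To state the condition, let $x\sim\cN(0,I_r)$ and $Q=\sum_a\lambda_ax_a^p$. Form the square matrix with entries $\E[\pi(x)Q^{2j-1}]$, where $\pi$ runs over the monomials of odd degree at most $p$ and $j=1,2,\dots$. The condition says that its determinant is a nonzero polynomial in $\lambda$.

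\begin{Proposition}\label{prop:generic}
The $p$-generic condition fails unless $r=1$ and $p$ is odd.
\end{Proposition}
\begin{proof}
If $p$ is even, the symmetry $x\mapsto-x$ makes every entry zero. If $p$ is odd and $r\geq2$, rotation invariance gives $\E[(x_2\partial_1-x_1\partial_2)Q^{2j}]=0$. This says that
\[
\lambda_1\,\E[x_1^{p-1}x_2\,Q^{2j-1}]=\lambda_2\,\E[x_1x_2^{p-1}\,Q^{2j-1}]\qquad\text{for all }j,
\]
so two rows are proportional.
\end{proof}

This contradicts the computer check reported in~\cite{LD}, so we give an example. For $p=3$ and $r=2$, the two rows are $\lambda_2$ and $\lambda_1$ times the same vector $(3,\,945(\lambda_1^2+\lambda_2^2),\dots)$.

\paragraph{What the two settings cover}
By Proposition~\ref{prop:generic}, setting (I) already contains the whole theorem as stated in~\cite{LD}. Setting (II) supplies the larger widths that it was meant to treat, under assumptions that~\cite{LD} also makes. Its proofs take the learner's frames orthonormal and the target's frames uniformly random, and its hypothesis $\sigma_{\min}((V_k^*,V_l^*))\geq\sigma$ requires $d\geq2r$.

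\paragraph{Our approach: conditioning on one coordinate}
Fix the polynomials that define $Y$, and put
\[
F_{n,P}(x)=\E[Y^n\mid x],\qquad B_{bn}=\E[y_bY^n]\qquad(b\leq r,\ n\geq0).
\]
The matrix $B$ does not depend on $P$. Given $x$ we have $y\sim\cN(P^Tx,I-P^TP)$, so $F_{n,P}$ is a polynomial in $x$ and $P$. Since $\E[x\mid y]=Py$,
\begin{equation}\label{eq:F}
M_{mn}=\E[X^mF_{n,P}],\qquad \E[x_aF_{n,P}]=(PB)_{an}.
\end{equation}
The question is therefore how much the numbers $\E[X^mF]$ reveal about a polynomial $F$. At width one they determine $F$. At larger width they determine $F$ modulo an ideal that does not depend on the weights.

\section{Warm Up: Generators of Width One}

In one variable, high moments are dominated by the two tails. When the degree is odd, we can choose the parity of the moment so that the tails do not cancel. This gives the following lemma.

\begin{Lemma}\label{lem:tails}
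Let $z\sim\cN(0,1)$ and let $f$ be a polynomial of odd degree $p$.
\begin{itemize}
\item[(a)] If $u$ is a polynomial and $\E[u(z)f(z)^n]=0$ for all $n\geq0$, then $u=0$.
\item[(b)] If $g$ is a polynomial of degree at most $p$ and $\E[g(z)^n]=\E[f(z)^n]$ for all $n$, then $g(z)=f(\pm z)$.
\end{itemize}
\end{Lemma}

Together with \eqref{eq:F}, it settles identifiability at width one.

\begin{Theorem}\label{thm:one}
In setting (I), every $(f,g,P)\in\Theta$ with $\deg f=\deg g=p$ is regular.
\end{Theorem}

\section{Extension from Width One to Every Constant Width}

In this section we work in setting (II). We write $\theta=(\alpha,\beta,P)$, so that $X=\sum_a\alpha_ah(x_a)$ and $Y=\sum_b\beta_bh(y_b)$.

\subsection{Intra-component Moment Analysis}

Cumulants add over independent summands, and this recovers the weights.

\begin{Theorem}\label{thm:weights}
For almost every $\alpha\in\cW$, no other element of $\cW$ gives $X$ the same moments.
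\end{Theorem}

\subsection{Inter-component Moment Analysis}

Let $J\subset\R[x_1,\dots,x_r]$ be the ideal generated by $h'(x_1),\dots,h'(x_r)$. The next theorem takes the place of the generic condition.

\begin{Theorem}\label{thm:ideal}
For almost every $\alpha$, every polynomial $F$ with $\E[X^mF(x)]=0$ for all $m\geq0$ lies in $J$.
\end{Theorem}

\begin{Remark}
For $h=z^3$ we have $J=(x_1^2,\dots,x_r^2)$, so the moments determine the multilinear part of $F$. They do not determine $F$: by rotation invariance they all vanish on $\alpha_1x_1^2x_2-\alpha_2x_1x_2^2$.
\end{Remark}

Neither $J$ nor $F_{n,P}$ involves $\alpha$. This is what makes the list argument work.

\begin{Theorem}\label{thm:regular}
In setting (II), almost every point of $\Theta$ is regular.
\end{Theorem}

\section{Sample Complexity}

The map $M$ has a finite condition number at each regular point. This condition number is semialgebraic, which forces it to have a polynomial tail.

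\begin{Theorem}\label{thm:stable}
Under the hypotheses of Theorem~\ref{thm:main}, fix $k<l$ and let $\theta^*$ describe $(G_k^*,G_l^*)$. With probability at least $1-\delta$, we have $|\theta^*|\leq K^{O(1)}$ and
\[
|\theta-\theta^*|\leq K^{O(1)}\,|M(\theta)-M(\theta^*)|\qquad\text{for all }\theta\in\Theta.
\]
\end{Theorem}

Thus $N$ samples determine the weights and the entries of the Gram matrix to order $N^{-1/2}$. Factoring the Gram matrix costs a square root, which gives the rate $\sqrt D\,N^{-1/4}$ in Theorem~\ref{thm:main}.

\section{Discussion}

Our constants $q$ and $C$ are not explicit. The quantitative variants of the main theorem in~\cite{LD} have the same factor $D^2/\varepsilon^4$, but they also state exponents that are polynomial in $p$ and $r$. Those bounds rest on the generic condition, and we do not recover their explicit exponents. For $r\geq2$ we also leave open the cases of worst-case target frames, of learners whose frames are not orthonormal, and of $d<2r$.

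The degree in setting (I) cannot be arbitrary. Take $h=z^2$, $d\geq D\geq3$ and directions with Gram matrix $I+S/4$, where $S$ is the adjacency matrix of a cycle on $D$ vertices. Change the sign of one edge. On any $D-1$ coordinates this can be undone by flipping directions, so no moment of order less than $D$ changes. But $\E\prod_kG_k$ does change, by Wick's formula.

\begin{thebibliography}{99}

\bibitem{Assaad} O.~J. Assaad. Correlated Gaussian moments determine polynomials up to orthogonal equivalence. arXiv:2608.14475, 2026.

\bibitem{AGG} E.~Azmoodeh, D.~Gasbarra and R.~E. Gaunt. On algebraic Stein operators for Gaussian polynomials. arXiv:1912.04605, 2019.

\bibitem{BS} M.~Belkin and K.~Sinha. Polynomial learning of distribution families. \emph{SIAM Journal on Computing}, 44(4):889--911, 2015.

\bibitem{BCR} J.~Bochnak, M.~Coste and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.

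\bibitem{BCL} P.~B\"urgisser, F.~Cucker and M.~Lotz. Smoothed analysis of complex conic condition numbers. arXiv:math/0605635, 2006.

\bibitem{CLLZ} S.~Chen, J.~Li, Y.~Li and A.~R. Zhang. Learning polynomial transformations. arXiv:2204.04209, 2022.

\bibitem{Eaton} M.~L. Eaton. \emph{Group Invariance Applications in Statistics}. IMS, 1989.

\bibitem{GJZ} R.~Ge, C.~Jin and Y.~Zheng. No spurious local minima in nonconvex low rank problems: a unified geometric analysis. In \emph{ICML}, 2017. arXiv:1704.00708.

\bibitem{gan} I.~Goodfellow et al. Generative adversarial nets. In \emph{NIPS}, 2014.

\bibitem{Jiang} T.~Jiang. How many entries of a typical orthogonal matrix can be approximated by independent normals? \emph{Annals of Probability}, 34(4):1497--1529, 2006.

\bibitem{LD} Y.~Li and Z.~Dou. Making method of moments great again? -- How can GANs learn distributions. arXiv:2003.04033, 2020.

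\end{thebibliography}

\appendix

\section{Omitted Proofs}

\subsection{Two Simple Lemmas}

\begin{Lemma}\label{lem:volume}
Let $L$ be a semialgebraic function from a subset of $\R^s$ to $[0,\infty]$ that is finite almost everywhere. There is $c>0$ such that $\vol\{\theta:|\theta|\leq R,\ L(\theta)>t\}\leq cR^ct^{-1/c}$ for all $R,t\geq1$.
\end{Lemma}
\begin{proof}
Constants in this proof depend on $L$. The graph of the finite part of $L$ is semialgebraic with empty interior, so it lies in the zero set of a polynomial $\sum_{j\leq k}b_j(\theta)\ell^j$ with $b_k\neq0$. Multiplying by $\theta_1$, we may assume that $e=\deg b_k\geq1$. If $|\theta|\leq R$ and $t<L(\theta)<\infty$, dividing by $L(\theta)^k$ gives $|b_k(\theta)|\leq\eta$, where $\eta=O(R^{O(1)}/t)$. After a rotation, $b_k$ contains the monomial $\theta_1^e$. On each line parallel to the first axis, the inequality then confines $\theta_1$ to within $O(\eta^{1/e})$ of one of $e$ complex roots. Integrate over these lines.
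\end{proof}

The first part of the next lemma follows from~\cite[Lemma 6]{GJZ}. We include the proof.

\begin{Lemma}\label{lem:glue}
(a) For matrices $U,U^*\in\R^{d\times n}$ there is an orthogonal $H$ with
\[
|U-HU^*|^2\leq\sqrt{2d}\,|U^TU-U^{*T}U^*|.
\]
(b) Let $G,G^*$ have the forms $\sum_af_{ka}(u_{ka}\cdot\omega)$ and $\sum_af^*_{ka}(u^*_{ka}\cdot\omega)$, with their unit directions collected in $U,U^*\in\R^{d\times Dr}$. If $|f^*_{ka}|\leq R$ and $|f_{ka}-f^*_{ka}|\leq\mu$ for all $k,a$, then for every orthogonal $H$,
\[
W_1(G,G^*)=O\big(\sqrt D\,\mu+R\,|U-HU^*|\big).
\]
\end{Lemma}
\begin{proof}
(a) By polar decomposition, choose $H$ so that $S=U(HU^*)^T$ is symmetric and positive semidefinite. Put $E=U-HU^*$ and $T=U+HU^*$. Then $TE^T$ is symmetric and $TT^T=EE^T+4S$. Hence
\[
2|U^TU-U^{*T}U^*|^2=\tfrac12|E^TT+T^TE|^2=\tr(EE^TTT^T)+|TE^T|^2\geq|EE^T|^2\geq|E|^4/d.
\]
(b) Couple $G(\omega)$ with $G^*(H^T\omega)$. For jointly Gaussian standard variables $z,z^*$, factoring out $z-z^*$ and applying Cauchy--Schwarz gives $\E(f^*_{ka}(z)-f^*_{ka}(z^*))^2=O(R^2\,\E(z-z^*)^2)$. Replacing $f^*_{ka}(z)$ by $f_{ka}(z)$ costs $O(\mu^2)$. Sum over $k$ and $a$.
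\end{proof}

\subsection{Proof of Lemma~\ref{lem:tails} and Theorem~\ref{thm:one}}

\begin{proof}[Proof of Lemma~\ref{lem:tails}]
(a) Suppose $u\neq0$. Choose $R$ and $c>0$ so that $|u|\geq c$ and $f\neq0$ outside $[-R,R]$. If $n+\deg u$ is even, then $uf^n$ has a single sign outside $[-R,R]$. For every $T$, this region therefore contributes at least $cT^n\Pr[\,|z|>R,\ |f(z)|>T\,]$ in absolute value, and the probability is positive. The interval $[-R,R]$ contributes at most a constant times $T_0^n$, for a fixed $T_0$. Taking $T>T_0$ shows that $\E[uf^n]\neq0$ for all large $n$ of this parity.

(b) Replacing $g(z)$ by $g(-z)$ if necessary, we may assume that $g/f$ has a nonnegative limit at infinity. Then $g/f\geq-1/2$ for large $|z|$. There the last factor in
\[
f^{n+1}-g^{n+1}=(f-g)\,f^n\sum_{j=0}^n(g/f)^j
\]
is at least $1/2$ for every $n$. If $u=f-g$ were nonzero, the argument of (a) would give $\E[f^{n+1}-g^{n+1}]\neq0$ for some $n$.
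\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
By Lemma~\ref{lem:tails}(a), the row $B=(\E[y\,g(y)^n])_n$ is nonzero. Suppose $(\tilde f,\tilde g,\tilde P)$ has the same moments as $(f,g,P)$. Part (b) and the sign convention give $\tilde f=f$ and $\tilde g=g$. By \eqref{eq:F} and part (a), $F_{n,\tilde P}=F_{n,P}$ for all $n$. Hence $(\tilde P-P)B=0$, and $\tilde P=P$.

Now let $(\dot f,\dot g,\dot P)$ be orthogonal to all the gradients. The marginal moments give $\E[\dot ff^m]=\E[\dot gg^m]=0$ for all $m$, so $\dot f=\dot g=0$. Differentiating \eqref{eq:F} then gives $\dot P\,\partial_PF_{n,P}=0$ by part (a), and so $\dot PB=0$ and $\dot P=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:weights}}

\begin{proof}
Let $\kappa_n$ be the $n$-th cumulant of $h(z)$. The $n$-th cumulant of $X$ is $\kappa_n\sum_a\alpha_a^n$, so the moments determine $\sum_a\alpha_a^n$ whenever $\kappa_n\neq0$.

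This happens for infinitely many even $n$. Otherwise, for an independent copy $\tilde z$, the moment generating series of $h(z)-h(\tilde z)$ would be the exponential of a polynomial. It would converge at $1$, giving $\E\cosh(h(z)-h(\tilde z))<\infty$, which is false for $p\geq3$. Taking $n$-th roots of these even power sums recovers $|\alpha_1|$ in the limit. Subtracting $\alpha_1^n$ and repeating recovers every $|\alpha_a|$.

If $h$ is an odd function, the weights are nonnegative and we are done. If not, Lemma~\ref{lem:tails}(b) shows that $h$ and $-h$ have different moments, so $\kappa_n\neq0$ for some odd $n$. For almost every $\alpha$ the $2^r$ sums $\sum_a\pm\alpha_a^n$ are distinct, and this determines the signs.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ideal}}

\begin{proof}
\emph{Step 1: one variable.} For $u\in\R[z]$ define the formal series $\hat u(t)=\sum_m\E[u\,h^m]\,t^m/m!$. We claim that
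\begin{equation}\label{eq:relation}
\hat u_0+t\hat u_1+\dots+t^k\hat u_k=0\quad\Longrightarrow\quad h'\text{ divides }u_k.
\end{equation}
For $k=0$ this is Lemma~\ref{lem:tails}(a). For $k\geq1$, the constant term gives $\E u_0=0$. Expanding in Hermite polynomials, we can then write $u_0=zw-w'$ for a polynomial $w$. Gaussian integration by parts gives $\hat u_0=t\,\widehat{h'w}$. Dividing by $t$ leaves a shorter relation, in which $u_1$ is replaced by $u_1+h'w$. The claim follows by induction.

By \eqref{eq:relation}, for each $k$ there is a linear map $\phi_k:\R[[t]]\to\R[z]/(h')$ that sends $t^k\hat u$ to the class of $u$, and $t^j\hat u$ to zero for $j<k$.

\emph{Step 2: the weights as variables.} Let $F=\sum_\nu\alpha^\nu F_\nu(x)$, where the multi-indices $\nu$ all have the same sum. Suppose that $\E[X^mF]=0$ identically in $\alpha$ for all $m$. Extend the transform linearly by $\prod_au_a(x_a)\mapsto\prod_a\hat u_a(\alpha_a)$. As the $x_a$ are independent,
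\[
0=\sum_m\frac{\E[X^mF]}{m!}=\sum_\nu\alpha^\nu\hat F_\nu .
\]
This is an identity in the subspace $\R[[\alpha_1]]\otimes\dots\otimes\R[[\alpha_r]]$ of $\R[[\alpha]]$. Fix $\nu$ and apply $\phi_{\nu_1}\otimes\dots\otimes\phi_{\nu_r}$. Any other multi-index with the same sum is smaller than $\nu$ in some coordinate, so its term is sent to zero. What remains is the class of $F_\nu$ in $\bigotimes_a\R[x_a]/(h'(x_a))=\R[x]/J$. Thus every $F_\nu$ lies in $J$.

\emph{Step 3: numerical weights.} Fix a bound on the degree of $F$. The conditions $\E[X^mF]=0$ form a linear system in the coefficients of $F$, and its $m$-th row is homogeneous of degree $m$ in $\alpha$. Take a largest minor that is not the zero polynomial. Cramer's rule gives solutions with coefficients in $\R[\alpha]$ that span the solution space wherever this minor is nonzero. Their homogeneous components are again solutions, so Step 2 applies to them. Hence all solutions lie in $J$ when $\alpha$ is outside a null set. Take the union of these null sets over all degree bounds.
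\end{proof}

\subsection{Proof of Theorem~\ref{thm:regular}}

\begin{proof}
Call $\tilde P\neq P$ a \emph{rival} if $(\alpha,\beta,\tilde P)$ has the same moments as $(\alpha,\beta,P)$. We show that almost every point has no rival. The set of points with a rival is semialgebraic, so by Fubini's theorem we may choose $\beta$ first, then $P$, and $\alpha$ last.

\emph{Choice of $\beta$.} Take $\beta$ for which Theorem~\ref{thm:ideal} holds. The monomials with all exponents at most $p-2$ form a basis of $\R[x]/J$, and since $p\geq3$ they include $x_1,\dots,x_r$. So no nonzero linear form in $y$ is orthogonal to all the powers of $Y$. In other words, $B$ has rank $r$.

\emph{Choice of $P$.} The conditional law of $y$ and the identity $\E[\partial_bY^n]=B_{bn}$ give
\[
F_{n,P}(x)=\E[Y^n]+\sum_ax_a(PB)_{an}+(\text{terms of degree at least two in }P).
\]
Choose $r$ indices $n$ that give independent columns of $B$. Let $\Psi(P)\in\R^{r\times r}$ consist of the coefficients of $x_1,\dots,x_r$ in $F_{n,P}\bmod J$, for these $n$. The polynomial map $\Psi$ has an invertible derivative at $0$, and hence almost everywhere, so preimages of null sets are null. By Sard's theorem, $\Psi(P)$ is a regular value for almost every $P$. For such a $P$, the list $\mathcal L=\Psi^{-1}(\Psi(P))$ is discrete and therefore countable. It does not depend on $\alpha$.

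\emph{Choice of $\alpha$.} By \eqref{eq:F} and Theorem~\ref{thm:ideal}, for almost every $\alpha$ all rivals lie in $\mathcal L$. So it suffices to show that a fixed $\tilde P\neq P$ is a rival only for a null set of $\alpha$. Suppose not. The equations $\E[X^m(F_{n,P}-F_{n,\tilde P})]=0$ are polynomial in $\alpha$, so they hold for all $\alpha\in\R^r$, and in particular for $X=h(x_a)$. Lemma~\ref{lem:tails}(a) gives $\E[F_{n,P}-F_{n,\tilde P}\mid x_a]=0$ for all $a$ and $n$. By \eqref{eq:F}, $(P-\tilde P)B=0$, which is impossible as $B$ has rank $r$.

Together with Theorem~\ref{thm:weights}, this shows that almost every point is identifiable. If the derivative of $M$ were nowhere injective, the constant rank theorem would give an open subset of $\Theta$ on which the fibers of $M$ have positive dimension. No point of that set would be identifiable. So some maximal minor of the derivative is a nonzero polynomial, and almost every point is regular.
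\end{proof}

\subsection{Proof of Theorem~\ref{thm:stable}}

\begin{proof}
Consider the semialgebraic function
\[
L(\theta)=\sup_{\tilde\theta\in\Theta\setminus\{\theta\}}\frac{|\tilde\theta-\theta|}{|M(\tilde\theta)-M(\theta)|}\in[0,\infty].
\]
It is bounded near every regular point $\theta$. Otherwise the ratio tends to infinity along pairs $(\theta_i,\tilde\theta_i)$ with $\theta_i\to\theta$. Since $M_{20}+M_{02}$ grows quadratically on $\Theta$, the $\tilde\theta_i$ are bounded. Each of their limit points has the same moments as $\theta$, so $\tilde\theta_i\to\theta$. Any limit point of the unit vectors along $\tilde\theta_i-\theta_i$ then lies in the kernel of the derivative of $M$ at $\theta$, a contradiction.

By Markov's inequality there is $R=K^{O(1)}$ such that $|\theta^*|\leq R$ with probability at least $1-\delta/2$. It remains to prove, for a constant $c>0$ and all $t\geq1$, that
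\begin{equation}\label{eq:tail}
\Pr[\,|\theta^*|\leq R,\ L(\theta^*)>t\,]\leq K^{O(1)}t^{-c}.
\end{equation}

In setting (I), the function $\sup_{|P|\leq1}L(f_\alpha,f_\beta,P)$ of $(\alpha,\beta)$ is semialgebraic. It is finite when $\alpha\beta\neq0$, by Theorem~\ref{thm:one} and compactness. The density of $(\alpha,\beta)$ is at most $\sigma^{-2}$, so Lemma~\ref{lem:volume} gives \eqref{eq:tail}.

In setting (II), $L$ is finite almost everywhere by Theorem~\ref{thm:regular}. The normalized weights $(\alpha,\beta)$ have density $O(\sigma^{-2r})$. Normalizing leaves the frames uniform and independent of the weights, so $P$ is distributed as an $r\times r$ block of a uniform orthogonal matrix. For $d\geq2r$ such a block has density
\[
c_d\,\det(I-P^TP)^{(d-2r-1)/2}\qquad\text{on }\|P\|<1;
\]
see \cite[Proposition 7.3]{Eaton} or \cite[Lemma 2.5]{Jiang}. The power of the determinant is at least $1/2$ on the ball $|P|^2\leq1/d$, so $c_d\leq K^{O(1)}$. It is at most $\det(I-P^TP)^{-1/2}$, which lies in $L^{3/2}$: in singular value coordinates the Jacobian is bounded, and $\int_0^1(1-s^2)^{-3/4}ds<\infty$. So the density of $\theta^*$ has $L^{3/2}$ norm $K^{O(1)}$ on the ball of radius $R$. H\"older's inequality and Lemma~\ref{lem:volume} give \eqref{eq:tail}.
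\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Assume $D\geq2$. For $D=1$ the same proof applies, with $\theta$ reduced to its first component and $\delta$ halved.

There are $K^{O(1)}$ monomials in $\omega$ of degree at most $pq$, and each has variance $O(1)$. By Chebyshev's inequality, with probability at least $1-\delta$ all their empirical means are within $K^{O(1)}N^{-1/2}$ of their expectations. This holds both for the learner's seeds and for the hidden seeds of the data. Assume this event, and the event of Theorem~\ref{thm:stable} for every pair. The total probability of failure is at most $D^2\delta$.

For the target and for every allowed learner, $G_k^mG_l^n$ with $m+n\leq q$ is a combination of those monomials with coefficients at most $K^{O(1)}$. So $\Delta_q(G)\leq N_0^{-1/2}$ implies $|M(\theta_{kl})-M(\theta^*_{kl})|\leq K^{O(1)}N_0^{-1/2}$. By Theorem~\ref{thm:stable},
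\[
|\theta_{kl}-\theta_{kl}^*|\leq\mu:=K^{O(1)}N_0^{-1/2}\qquad\text{for all }k<l.
\]
The Gram matrices $U^TU$ and $U^{*T}U^*$ have identity blocks on the diagonal, so they are at distance at most $D\mu$. For large $C$ we have $\mu\leq1$, and Lemma~\ref{lem:glue} gives
\[
W_1(G,G^*)\leq K^{O(1)}\sqrt{D\mu}\leq K^{O(1)}\sqrt D\,N_0^{-1/4}=K^{O(1)-C/4}\,\varepsilon\leq\varepsilon.
\]
The algorithm is given in Appendix~\ref{app:algorithm}.
\end{proof}

\section{Finding the Generator in Polynomial Time}\label{app:algorithm}

The algorithm has three steps.
\begin{enumerate}
\item For each $k<l$, search a $1/N$-net of the triples $(\alpha,\beta,P)$ in normal form with norm at most $K^{O(1)}$. In setting (I), such a triple stands for $(f_\alpha,f_\beta,P)$. Keep the point whose vector $M$ is closest to the empirical moments of coordinates $k$ and $l$.
\item Assemble the estimated matrices $P$ into a symmetric matrix $\Gamma$ with identity blocks on the diagonal. By an eigendecomposition, find $U\in\R^{d\times Dr}$ that minimizes $|U^TU-\Gamma|$.
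\item Replace each $d\times r$ block of $U$ by a nearest orthonormal frame. Output the generator with these frames in its normal form, taking the weights of each coordinate from any one pair that contains it.
\end{enumerate}
The nets have $(KN)^{O(1)}$ points and $K,D\leq N$, so the algorithm uses $\poly(N)$ operations.

Assume the events in the proof of Theorem~\ref{thm:main}. The net point nearest to $\theta^*_{kl}$ fits the empirical moments to within $K^{O(1)}N^{-1/2}$, and so does the chosen point. By Theorem~\ref{thm:stable}, the chosen point is within $\mu=K^{O(1)}N_0^{-1/2}$ of $\theta^*_{kl}$. Hence $|\Gamma-U^{*T}U^*|\leq D\mu$, and by minimality $|U^TU-U^{*T}U^*|\leq2D\mu$. Take $H$ from Lemma~\ref{lem:glue}(a). The blocks of $HU^*$ are orthonormal, so Step 3 at most doubles $|U-HU^*|$. Lemma~\ref{lem:glue}(b) now gives $W_1(G,G^*)\leq K^{O(1)}\sqrt{D\mu}\leq\varepsilon$, as before. \qed

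\end{document}
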